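\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Us}{\mathcal{U}}
\newcommand{\Ds}{\mathcal{D}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Pa}{{\rm Pa}}
\newcommand{\cn}{{\rm cn}}
\newcommand{\clip}{{\rm clip}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}

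\title{Minimax Regret of Causal Bandits with General Causal Models\\ under Known and Unknown Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies causal bandits on a known graph whose mechanisms belong to a general class $\F$ of Lipschitz functions. Yan et al.\ (2024) bounded the regret over $T$ rounds by $\tilde\Oh(Kd^{L-1}\sqrt{T\dim(\F)\log\cn(\F)})$. Here $d$ is the in-degree, $L$ is the depth, $K$ is a product of Lipschitz constants, and $\dim(\F)$ and $\cn(\F)$ are the eluder dimension and the covering number. We improve this result in three ways. First, we replace $d^{L-1}$ by its square root $d^{(L-1)/2}$. Second, we give a lower bound that matches the new bound in all of these parameters at once, up to logarithmic factors. The two bounds in fact match on every individual graph. Third, we remove the need to know the noise distribution, which the earlier algorithms use. On $N$ nodes this costs an additional $\Oh(K^{(1)}Kd^{L/2}\min\{N,T\}^{1/4}\sqrt T)$, where $K^{(1)}$ is the Lipschitz constant at depth one. The cost is necessary up to a constant factor per layer, even if all mechanisms are known. Thus each layer multiplies the worst-case regret by order $d^{1/2}$ when the noise is known and by order $d^{3/4}$ when it is not, apart from its Lipschitz constant.
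\end{abstract}

\section{INTRODUCTION}

A structural causal model (SCM) describes each variable of a system as a noisy function of its parents in a directed acyclic graph. A soft intervention alters this function and leaves the parents in place. In the causal bandit problem \citep{lattimore2016}, a learner repeatedly intervenes on such a system, observes all of its variables, and tries to make one of them large.

\citet{yan2024} analyzed this problem for arbitrary classes of Lipschitz mechanisms and arbitrary sets of soft interventions. An error made at one node is passed on to its descendants, and their main theorem pays a factor $d^{L-1}$ for this effect. Their lower bounds, which concern linear, polynomial and neural network classes, grow at most as $d^{L/2-1}$ and do not involve the complexity of the class. The gap is exponential in the depth. Their algorithms also compute the expected reward of each candidate model. For nonlinear mechanisms, this requires the distribution of the noise.

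\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|l|l|}
\hline
Setting & Upper bound & Lower bound\\ \hline\hline
Known noise \citep{yan2024} & $\Oh(Kd^{L-1}\sqrt{T\varpi})$ & $\Omega(Kd^{L/2-1}\sqrt T)$\\ \hline\hline
Known noise, worst graph & $\tilde\Oh(Kd^{(L-1)/2}\sqrt{T\varpi})$ & $\tilde\Omega(Kd^{(L-1)/2}\sqrt{T\varpi})$\\ \hline
Known noise, any given graph & $\tilde\Oh(\Phi(b)\sqrt T)$ & $\tilde\Omega(\Phi(b)\sqrt T)$\\ \hline
Unknown noise, additional cost & $\Oh(K^{(1)}Kd^{3L/4}\sqrt T)$ & $c^LK^{(1)}Kd^{3L/4}\sqrt T$\\ \hline
\end{tabular}
\caption{Leading terms for large $T$, with $\varpi=\dim(\F)\log(NT\cn(\F))$. The last three rows are proved here. The quantity $\Phi(b)$ is defined in Section~\ref{sec:prelim}, and $c>0$ is an absolute constant.}
\label{tab:bounds}
\end{table}

\noindent\textbf{Contributions.} We determine the minimax regret under known noise up to logarithmic factors. The answer is given by a recursion over the graph that accommodates a different Lipschitz constant and a different class at each node. We then give an algorithm for arbitrary unknown sub-Gaussian noise, and a lower bound showing that this problem has a different rate. Table~\ref{tab:bounds} lists the results.

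\medskip
\noindent\textbf{Key observations.}
\begin{itemize}
\item \textbf{Graph topology.} The errors of $d$ parents can cost a factor $d$ only if they are concentrated in different rounds. The eluder dimension limits such concentration, and the true factor is $\sqrt d$.
\item \textbf{SCM class.} The factor $\sqrt{\dim(\F)\log\cn(\F)}$ is necessary, and it multiplies the graph factor.
\item \textbf{Noise distribution.} Standard Wasserstein estimates for the individual noise terms lead to a cost of $d^L\sqrt T$ or $d^{L/2}T^{3/4}$. We show that the product of $n$ empirical marginals, each based on $t$ samples, has expected Euclidean Wasserstein error $\Oh(n^{3/4}/\sqrt t)$. This gives $d^{3L/4}\sqrt T$.
\item \textbf{Graph size.} For given $d$ and $L$, the worst-case regret depends on $N$ only logarithmically when the noise is known. When it is unknown, a factor $N^{1/4}$ appears.
\end{itemize}

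\noindent\textbf{Relevant literature.} The closest work is that of \citet{yan2024}. We use their model and, for known noise, their algorithms. The confidence sets and the eluder dimension are due to \citet{russo2013}.

Linear SCMs with soft interventions were studied by \citet{varici2023} and \citet{yantajer2024}. For a known graph with edge weights bounded by one, the latter prove bounds $\tilde\Oh(d^{L-1/2}\sqrt T)$ and $\Omega(d^{L-3/2}\sqrt T)$. In that normalization $Kd^{(L-1)/2}=d^{L-1}$, so the correct growth per layer was already known for linear models. Their argument propagates means, which uses linearity, and we claim no improvement for that class.

For kernel classes, the bound of \citet{sussex2023} and the recent Bayesian bound of \citet{zhang2026} both contain $d^L$ multiplied by the number of nodes. Square roots of layer widths appear in the work of \citet{li2022} on kernelized function networks, where there is no noise. We know of no earlier matching bounds for general classes.

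Our treatment of unknown noise uses several classical tools: residual resampling \citep{freedman1981}, sequential coupling \citep{marton1996}, multiscale partitions \citep{fournier2015,weed2019}, and the embedding theorem of \citet{assouad1983}. It is also classical that a nonconvex Lipschitz function on the $n$-cube can have fluctuations of order $n^{1/4}$ \citep{ledoux1991}. Our lower bound computes such a function on a graph of small in-degree.

\medskip
\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\one$ for the all-ones vector, and $\ind$ for an indicator. The operations $u\circ v$, $|u|$ and $\sqrt u$ are the coordinatewise product, modulus and square root. The map $\clip_B$ is the projection onto $[-B,B]$. The letter $c$ denotes a positive absolute constant that may change between occurrences. The symbols $\tilde\Oh$ and $\tilde\Omega$ hide logarithmic factors, including powers of $\log(NT)$. The Wasserstein distance of order $p$ for the Euclidean metric is $W_p$.

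\section{MODEL AND OBJECTIVE}

\subsection{Causal Graph and Interventions}

Let $\mathcal G$ be a known directed acyclic graph on $[N]$ with reward node $N$. Nodes that are not ancestors of $N$ do not affect the reward, and we assume they have been removed. Node $i$ has parents $\Pa(i)$, and its depth $L_i$ is the length of the longest path ending at $i$. Let $L=L_N\ge1$, and let $d\ge2$ bound the in-degrees. Counting paths to $N$ shows that there are at most $2d^L$ nodes, of which at most $2d^{L-1}$ are not roots.

An intervention is a vector $a\in\A=\prod_i\A_i$, where the sets $\A_i\subseteq\R$ are arbitrary. It generates
\begin{equation}\label{eq:scm}
X_i=f_i(X_{\Pa(i)};a_i)+\epsilon_i,\qquad i\in[N].
\end{equation}
The vector of mechanisms $f$ is an unknown member of a known class $\F=\prod_i\F_i$. In each round the noise vector is drawn afresh from a product law $P=\bigotimes_iP_i$.

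\subsection{Problem Statement}

Let $Y(a,g,e)$ be the value of node $N$ when \eqref{eq:scm} is evaluated with mechanisms $g$ and noise vector $e$. Define
\[
\mu_a(g,Q)=\int Y(a,g,e)\,dQ(e),\qquad \mu_a=\mu_a(f,P).
\]
In round $t$ the learner chooses $a(t)$ and observes $X_1(t),\dots,X_N(t)$. If $a^*$ maximizes $\mu_a$, the regret is
\[
R(T)=\sum_{t=1}^T(\mu_{a^*}-\mu_{a(t)}).
\]
The Bayesian regret ${\rm BR}(T)$ is the average of $\E[R(T)]$ over a prior on $f$. We say that the noise is \emph{known} if the learner is given $P$. The three assumptions below are those of \citet{yan2024} and hold throughout. As is customary, we assume that the extrema used by the algorithms are attained and measurable.

\begin{assumption}[Sub-Gaussian noise]\label{ass:noise}
$\E e^{\lambda\epsilon_i}\le e^{\lambda^2/2}$ for all $i$ and all $\lambda\in\R$.
\end{assumption}
\begin{assumption}[Lipschitz continuity]\label{ass:lip}
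$|g(x;a_i)-g(y;a_i)|\le K_i\|x-y\|$ for all $g\in\F_i$, $a_i\in\A_i$ and $x,y$.
\end{assumption}
\begin{assumption}[Boundedness]\label{ass:bound}
$\|g\|_\infty\le C_i$ for all $g\in\F_i$.
\end{assumption}

\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Complexity of the Function Classes}

\begin{definition}[Eluder dimension and covering number]
An input $z$ is $\alpha$-independent of $z_1,\dots,z_n$ if some $g,g'\in\F_i$ satisfy $\sum_{s\le n}(g-g')^2(z_s)\le\alpha^2$ and $|g-g'|(z)>\alpha$. The eluder dimension $\dim(\F_i,\alpha)$ is the greatest length of a sequence in which, for some $\alpha'\ge\alpha$, every term is $\alpha'$-independent of the earlier ones. The covering number $\cn(\F_i)$ is the least size of a subset of $\F_i$ that is a $1/T$-net in the supremum norm.
\end{definition}

Let $\Us=\{i:|\F_i|>1\}$ be the set of nodes with an unknown mechanism. Put $D_i=\max\{1,\dim(\F_i,1/T)\}$ for $i\in\Us$ and $D_i=0$ otherwise. Define
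\begin{equation}\label{eq:b}
\beta_i=20\log\big(2NT\cn(\F_i)\big),\qquad b_i=\sqrt{D_i\beta_i},\qquad \Lambda=1+\log\min\{\max\{1,|\Us|\},T\}.
\end{equation}
We write $b$, $C$ and $D$ for the corresponding vectors, and set $\dim(\F)=\max_iD_i$ and $\cn(\F)=\max_i\cn(\F_i)$.

\subsection{Complexity of the Graph}

\begin{definition}[Propagation functionals]
For $u\in\R_+^N$, define in topological order
\begin{equation}\label{eq:Phi}
\Phi_i(u)=u_i+K_i\Big(\sum_{j\in\Pa(i)}\Phi_j(u)^2\Big)^{1/2},\qquad
\Psi_i(u)=u_i+K_i\sum_{j\in\Pa(i)}\Psi_j(u).
\end{equation}
Set $\Phi=\Phi_N$, $\Psi=\Psi_N$ and $\Gamma=\Phi(\one)$.
\end{definition}

By induction, $\Phi$ is monotone, positively homogeneous and subadditive, $\Psi$ is linear, and $\Phi\le\Psi$. The analysis of \citet{yan2024} follows the recursion $\Psi$. We show that the regret is governed by $\Phi$.

For the comparison, let $K^{(\ell)}=\max\{K_i:L_i=\ell\}$ and $K=\prod_{\ell=2}^LK^{(\ell)}$. Call an instance \emph{standard} if no root belongs to $\Us$ and $K^{(\ell)}\ge1$ for every $\ell\in[L]$. These conditions reflect the proof of \citet{yan2024}, which treats roots as pure noise and bounds partial products of the $K^{(\ell)}$ by $K$. We need them only to express $\Phi$ through $K$, $d$ and $L$.

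In a standard instance, let $u$ vanish on the roots. Induction on $\ell=L_i$ gives $\Phi_i(u)\le\|u\|_\infty\big(\prod_{k=2}^{\ell}K^{(k)}\big)\sum_{j=0}^{\ell-1}d^{j/2}$. Summing the geometric series, and arguing likewise for $\Psi$ and $\Gamma$, we obtain
\begin{equation}\label{eq:dL}
\Phi(u)\le4Kd^{(L-1)/2}\|u\|_\infty,\qquad \Psi(u)\le2Kd^{L-1}\|u\|_\infty,\qquad \Gamma\le4K^{(1)}Kd^{L/2}.
\end{equation}

\section{ALGORITHMS}

\noindent\textbf{Algorithm overview.} For known noise we use GCB-UCB and GCB-TS of \citet{yan2024}. The only change is a confidence radius that does not depend on $C_i$. For unknown noise we replace $P$ by the product of the empirical distributions of the regression residuals. We call this variant GCB-RES.

\subsection{Known Noise}

Let $Z_i(t)=(X_{\Pa(i)}(t),a_i(t))$ and $\|g\|_{i,t}^2=\sum_{s<t}g(Z_i(s))^2$. Define
\begin{equation}\label{eq:conf}
\tilde f_{i,t}\in\arg\min_{g\in\F_i}\sum_{s<t}\big(g(Z_i(s))-X_i(s)\big)^2,\qquad
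\Cs_{i,t}=\{g\in\F_i:\|g-\tilde f_{i,t}\|_{i,t}^2\le\beta_i\},
\end{equation}
and $\Cs_t=\prod_i\Cs_{i,t}$. GCB-UCB maximizes $\mu_a(g,P)$ jointly over $a\in\A$ and $g\in\Cs_t$. GCB-TS draws $g$ from the posterior and maximizes $\mu_a(g,P)$ over $a$.

\subsection{Unknown Noise}

For $t\ge2$ let
\begin{equation}\label{eq:res}
\tilde P_t=\bigotimes_{i=1}^N\Big(\frac1{t-1}\sum_{s<t}\delta_{X_i(s)-\tilde f_{i,t}(Z_i(s))}\Big),
\end{equation}
where $\delta_x$ is a point mass, and let $\tilde P_1=\delta_0$. The residuals of different nodes are thus resampled independently.

\begin{algorithm}[h]
\caption{GCB-UCB (known noise) and GCB-RES (unknown noise)}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Form the estimates and the confidence sets \eqref{eq:conf}.
\State Set $Q_t=P$ for GCB-UCB, or $Q_t=\tilde P_t$ for GCB-RES.
\State Choose $(a(t),\bar f_t)\in\arg\max_{a\in\A,\,g\in\Cs_t}\mu_a(g,Q_t)$.
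\State Apply $a(t)$ and record the values of all nodes.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{REGRET GUARANTEES}

Section~\ref{sec:upper} gives the upper bounds, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:special} treats two special cases. The proofs are in the appendices.

\subsection{Regret Upper Bounds}\label{sec:upper}

The first lemma shows that $\Phi$ bounds the compounded error in a single round. It also shows that, at any prescribed point, $\Phi$ is touched from above by a weighted Euclidean norm and from below by a linear SCM. Part (ii) is an explicit instance of the factorization principle of \citet{maurey1974}.

\begin{lemma}[Compounding Error]\label{lem:compound}\leavevmode
\begin{enumerate}
\item[(i)] Let $f,g\in\F$, $a\in\A$ and $e,e'\in\R^N$. Let $x$ be the node values generated by $(a,f,e)$, and put $u_i=|g_i-f_i|(x_{\Pa(i)};a_i)+|e_i-e_i'|$. Then $|Y(a,g,e')-Y(a,f,e)|\le\Phi(u)$.
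\item[(ii)] For every $v\in\R_+^N$ there is $\pi\in\R_+^N$, supported on $\{i:v_i>0\}$ and with $\sum_i\pi_i\le1$, such that
\[
\Phi(v\circ u)\le\Phi(v)\Big(\sum_i\pi_iu_i^2\Big)^{1/2}\qquad\text{for all }u\in\R_+^N.
\]
\item[(iii)] For every $v\in\R_+^N$ there are weights $\omega_{ij}\ge0$ with $\sum_{j\in\Pa(i)}\omega_{ij}^2\le K_i^2$ and the following property. The recursion $x_i=u_i+\sum_{j\in\Pa(i)}\omega_{ij}x_j$ gives $x_N=\sum_is_iu_i$, where $s_i\ge0$ and $\sum_is_iv_i=\Phi(v)$.
\end{enumerate}
\end{lemma}

The ranges of the mechanisms enter the bounds through $C_N$ and the additive term
\begin{equation}\label{eq:B0}
B_0=2\min\big\{\Psi(C\circ D),\ \Phi(C\circ\sqrt D)\sqrt T\big\}.
\end{equation}

\begin{theorem}[Regret Upper Bound]\label{thm:known}
With known noise, GCB-UCB satisfies
\[
\E[R(T)]\le6\,\Phi(b)\sqrt{\Lambda T}+B_0+4C_N.
\]
In a standard instance, $\Lambda\le1+\log\min\{2d^{L-1},T\}$ and
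\begin{equation}\label{eq:main}
\E[R(T)]\le c\,Kd^{(L-1)/2}\sqrt{\Lambda\,T\dim(\F)\log\big(NT\cn(\F)\big)}+B_0+4C_N.
\end{equation}
\end{theorem}

\begin{corollary}[Bayesian Regret Upper Bound]\label{cor:ts}
With known noise and any prior, the Bayesian regret of GCB-TS obeys the same bounds with $8C_N$ in place of $4C_N$.
\end{corollary}

We compare these bounds with the main theorem of \citet{yan2024}.
\begin{itemize}
\item \textbf{Leading term.} The factor $d^{L-1}$ becomes $d^{(L-1)/2}\sqrt\Lambda$. The new factor is never of larger order, and the gain is exponential in $L$.
\item \textbf{Additive term.} By \eqref{eq:dL}, $B_0\le4Kd^{L-1}\dim(\F)\max_iC_i$. A term of this order is also present in their non-asymptotic bound. The second entry of \eqref{eq:B0} shows that the entire bound scales as $d^{(L-1)/2}$ at every horizon.
\item \textbf{Heterogeneous nodes.} The quantity $\Phi(b)$ charges each node for its own class and its own position in the graph. It is computed in one pass.
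\end{itemize}

For unknown noise we must estimate the expected reward uniformly over interventions and candidate mechanisms. The following estimate achieves this without any smoothness of the noise.

\begin{proposition}[Product of Empirical Marginals]\label{prop:product}
Let $P_1,\dots,P_n$ satisfy Assumption~\ref{ass:noise}, and let $\hat P_j$ be the empirical distribution of $t$ independent samples from $P_j$. Then
\[
\E\,W_1\Big(\bigotimes_{j=1}^n\hat P_j,\ \bigotimes_{j=1}^nP_j\Big)\le\frac{c\,n^{3/4}}{\sqrt t}.
\]
\end{proposition}

\begin{theorem}[Regret Upper Bound for Unknown Noise]\label{thm:unknown}
GCB-RES satisfies
\[
\E[R(T)]\le10\,\Phi(b)\sqrt{\Lambda T}+c\,\Gamma\min\{N,T\}^{1/4}\sqrt T+B_0+6C_N.
\]
In a standard instance, the second term is at most
\begin{equation}\label{eq:price}
c\,K^{(1)}Kd^{L/2}\min\{N,T\}^{1/4}\sqrt T=\Oh\big(K^{(1)}Kd^{3L/4}\sqrt T\big).
\end{equation}
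\end{theorem}

\subsection{Regret Lower Bounds}\label{sec:lower}

\begin{theorem}[Minimax Lower Bound on Every Graph]\label{thm:lowerknown}
Fix any graph, any constants $K_i\ge0$, integers $m_i\ge0$ and $k_i\ge2$, and a horizon $T\ge\max_im_i^2k_i$. There are finite intervention sets, classes $\F_i$ and a known noise law that satisfy Assumptions~\ref{ass:noise}--\ref{ass:bound} with $C_i=2\Phi_i(\one)$, and for which
\[
\log|\F_i|=m_i\log k_i,\qquad \dim(\F_i,\alpha)\le c\,m_ik_i\log(2+m_i)\quad\text{for all }\alpha>0.
\]
Under the uniform prior on $\F$, every algorithm has
\[
\max_{f\in\F}\E[R(T)]\ \ge\ {\rm BR}(T)\ \ge\ \frac1{288}\,\Phi\big(m\circ\sqrt k\big)\sqrt T.
\]
\end{theorem}

For these classes, $b_i\le c\,m_i\sqrt{k_i}\log(2NT)$. The lower bound is therefore at least $c\,\Phi(b)\sqrt T/\log(2NT)$. Hence the leading terms of Theorem~\ref{thm:known} and Corollary~\ref{cor:ts} are tight up to logarithmic factors on every graph.

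Now take the hierarchical graph used by \citet{yan2024}. It has $L$ layers of $d$ nodes followed by the reward node, with all edges between consecutive layers. Let $K_i=K^{(L_i)}$. If $u$ is the indicator of depth one, then $\Phi(u)=Kd^{(L-1)/2}$. Choosing $m_i=H$ and $k_i=\lceil2D_0/H\rceil$ at depth one, and $m_i=0$ elsewhere, gives the following.

\begin{corollary}\label{cor:lower}
For all $d\ge2$, $L\ge1$, $K^{(\ell)}\ge1$, integers $1\le H\le D_0$ and $T\ge3D_0H$, there is a standard instance with $\dim(\F)\le cD_0\log(2+H)$ and $\log\cn(\F)\le H\log(3D_0)$ on which every algorithm has
\[
\max_{f\in\F}\E[R(T)]\ge\frac1{288}\,Kd^{(L-1)/2}\sqrt{TD_0H}.
\]
\end{corollary}

The restriction $H\le D_0$ loses only a logarithm, because $\log\cn(\F_i)$ never exceeds $D_i$ by more than a logarithmic factor (Remark~\ref{rem:cover}). The next theorem shows that the cost \eqref{eq:price} is also necessary.

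\begin{theorem}[Minimax Lower Bound for Unknown Noise]\label{thm:lowerunknown}
There are absolute constants $d_0$ and $c>0$ with the following property. Let $d\ge d_0$, $L\ge1$, $N_0\ge dL+1$, $T\ge d$, and $K^{(1)},\dots,K^{(L)}>0$. There is a graph with at most $N_0$ nodes, maximum in-degree $d$ and depth $L$, together with known bounded mechanisms that have these Lipschitz constants and sets $\A_i\subseteq\{0,1\}$. For every algorithm that is not given $P$, some noise law satisfying Assumption~\ref{ass:noise} yields
\[
\E[R(T)]\ge c^L\,K^{(1)}Kd^{L/2}\min\{N_0,T,d^L\}^{1/4}\sqrt T.
\]
In particular, the bound is $c^LK^{(1)}Kd^{3L/4}\sqrt T$ when $N_0,T\ge d^L$.
\end{theorem}

\subsection{Refined Bounds for Special SCMs}\label{sec:special}

\noindent\textbf{Polynomial SCMs.} Fix a degree $p$. At each non-root node, let $\F_i$ consist of the functions $z\mapsto\langle\theta,\Pi z\rangle^p$ with $\|\theta\|\le S$. Here $\Pi$ is the projection onto the ball of radius $R$, which has no effect in a system that stays in that ball. \citet{yan2024} obtain $\tilde\Oh(Kd^{L+1}\sqrt T)$ for $p=2$.

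\begin{corollary}\label{cor:poly}
For a standard polynomial instance of fixed degree $p$, the leading term of Theorem~\ref{thm:known} is $\tilde\Oh(Kd^{(L+p)/2}\sqrt T)$, where logarithms of $2+SR$ are also hidden. For $p=2$ it is $\tilde\Oh(Kd^{L/2+1}\sqrt T)$.
\end{corollary}

\noindent\textbf{Log-concave noise.} The noise in Theorem~\ref{thm:lowerunknown} is discrete. For log-concave noise, the same algorithm avoids the factor $N^{1/4}$.

\begin{corollary}\label{cor:logconcave}
If every $P_i$ is log-concave, the second term of Theorem~\ref{thm:unknown} can be replaced by $c\,\Gamma\sqrt{T\log(1+T)}$.
\end{corollary}

\section{CONCLUSION}

With known noise, the minimax regret of causal bandits with general Lipschitz mechanisms is $\Phi(b)\sqrt T$ on every graph, up to logarithmic factors and an additive term. Its worst-case dependence on the graph is $d^{(L-1)/2}$. With unknown noise, a term of order $d^{3L/4}\sqrt T$ is added, and this term is sharp up to a factor $c^L$. We have not removed that factor, nor determined the cost of unknown noise on each individual graph. The lower bounds are worst cases over function classes and allow the ranges $C_i$ to grow with the graph, so particular classes may admit smaller regret. The guarantees are statistical, and the optimization in Algorithm~1 need not be tractable.

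\appendix

\section{Regret Upper Bound -- Known Noise}

\subsection{Proof of Lemma~\ref{lem:compound}}

\textbf{Part (i).} Let $x'$ be the values generated by $(a,g,e')$. Adding and subtracting $g_i(x_{\Pa(i)};a_i)$ gives
\[
|x_i'-x_i|\le u_i+K_i\|x'_{\Pa(i)}-x_{\Pa(i)}\|.
\]
By induction, $|x_i'-x_i|\le\Phi_i(u)$ for every $i$.

\medskip\noindent\textbf{Part (ii).} Call $q(u)=\sum_j\pi_ju_j^2$ admissible if $\pi$ is nonnegative, is supported on $\{j:v_j>0\}$, and has total mass at most one. Convex combinations of admissible forms are admissible. We construct by induction admissible forms $q_i$ such that $\Phi_i(v\circ u)^2\le\Phi_i(v)^2q_i(u)$.

Let $r=K_i(\sum_{j\in\Pa(i)}\Phi_j(v)^2)^{1/2}$, so that $\Phi_i(v)=v_i+r$. If $r>0$, let $q'$ be the average of the forms $q_j$, $j\in\Pa(i)$, with weights proportional to $\Phi_j(v)^2$. If $r=0$, let $q'=0$. The induction hypothesis and the Cauchy--Schwarz inequality give
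\[
\Phi_i(v\circ u)^2\le\big(v_iu_i+r\sqrt{q'(u)}\big)^2\le(v_i+r)\big(v_iu_i^2+rq'(u)\big).
\]
Take $q_i(u)=(v_iu_i^2+rq'(u))/(v_i+r)$, or $q_i=0$ if $v_i+r=0$.

\medskip\noindent\textbf{Part (iii).} Let $\omega_{ij}=K_i\Phi_j(v)/(\sum_{l\in\Pa(i)}\Phi_l(v)^2)^{1/2}$, with $0/0=0$. The value $x_N$ is linear in $u$ with nonnegative coefficients. For $u=v$, induction gives $x_i=\Phi_i(v)$. \qed

\subsection{Confidence Sets}

The next lemma is the usual least-squares argument \citep{russo2013}, arranged so that $C_i$ does not appear. Let $\mathcal E_t=\{f\in\Cs_t\}$.

\begin{lemma}\label{lem:conf}
$\Prob(\mathcal E_t^{\rm c})\le2/T$ for every $t\le T$.
\end{lemma}
\begin{proof}
Fix $i$. Put $\delta=1/(NT)$ and $\lambda_0=\log(\cn(\F_i)/\delta)$, and fix a minimal $1/T$-net of $\F_i$. The variable $\epsilon_i(s)$ is independent of $Z_i(s)$ and of the earlier rounds. Hence, for each $g$,
\[
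\exp\Big(\tfrac14\sum_{s<t}\epsilon_i(s)(g-f_i)(Z_i(s))-\tfrac1{32}\|g-f_i\|_{i,t}^2\Big)
\]
has expectation at most one. With probability at least $1-\delta$, every $g$ in the net therefore satisfies
\[
\sum_{s<t}\epsilon_i(s)(g-f_i)(Z_i(s))\le\tfrac18\|g-f_i\|_{i,t}^2+4\lambda_0.
\]
Let $\bar\epsilon=T^{-1}\sum_{s\le T}|\epsilon_i(s)|$. Jensen's inequality gives $\E e^{\bar\epsilon}\le2e^{1/2}$, so $\bar\epsilon\le1.2+\log(1/\delta)$ with probability at least $1-\delta$.

Suppose both events hold. Write $\sigma^2=\|\tilde f_{i,t}-f_i\|_{i,t}^2$, and choose $g$ in the net within $1/T$ of $\tilde f_{i,t}$. Then $\|g-f_i\|_{i,t}^2\le2\sigma^2+2/T$. The optimality of $\tilde f_{i,t}$ gives
\[
\sigma^2\le2\sum_{s<t}\epsilon_i(s)(\tilde f_{i,t}-f_i)(Z_i(s))\le\frac{\sigma^2}2+\frac1{2T}+8\lambda_0+2\bar\epsilon.
\]
Thus $\sigma^2\le6+20\lambda_0\le\beta_i$. A union bound over $i$ completes the proof.
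\end{proof}

\subsection{Cumulative Compounded Width}

Define the widths $w_{i,t}=\sup_{g,g'\in\Cs_{i,t}}|g-g'|(Z_i(t))$, and let $w_t=(w_{i,t})_{i\in[N]}$. We use Proposition~3 of \citet{russo2013}. It states that, for every sequence of inputs and every $\alpha>0$, sets of the form \eqref{eq:conf} satisfy
\begin{equation}\label{eq:count}
\sum_{t=1}^T\ind\{w_{i,t}>\alpha\}\le\Big(\frac{4\beta_i}{\alpha^2}+1\Big)\dim(\F_i,\alpha).
\end{equation}

\begin{lemma}\label{lem:width}
For every realization, $\sum_{t=1}^T\Phi(w_t)\le6\Phi(b)\sqrt{\Lambda T}+B_0$.
\end{lemma}
\begin{proof}
The widths vanish outside $\Us$, so assume that $n=|\Us|\ge1$.

\emph{Step 1: decomposition.} For $i\in\Us$, sort the rounds by decreasing $w_{i,t}$, and let $r_i(t)\in[T]$ be the rank of round $t$. Suppose that $r_i(t)>D_i$ and $1/T\le\alpha<w_{i,t}$. Then \eqref{eq:count} gives $r_i(t)\le(4\beta_i/\alpha^2+1)D_i$, that is, $\alpha\le2b_i(r_i(t)-D_i)^{-1/2}$. The right side exceeds $1/T$, so it bounds $w_{i,t}$ whenever $r_i(t)>D_i$.

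Put $\iota_{i,t}=\ind\{r_i(t)\le D_i\}$. Put $u_{i,t}=(r_i(t)-D_i)^{-1/2}$ if $r_i(t)>D_i$, and $u_{i,t}=0$ otherwise. Set both to zero for $i\notin\Us$. Then $w_t\le2C\circ\iota_t+2b\circ u_t$, and so
\begin{equation}\label{eq:split}
\Phi(w_t)\le2\Phi(C\circ\iota_t)+2\Phi(b\circ u_t).
\end{equation}

\emph{Step 2: the first term.} We have $\sum_t\iota_{i,t}\le D_i$. Since $\Phi\le\Psi$ and $\Psi$ is linear, $\sum_t\Phi(C\circ\iota_t)\le\Psi(C\circ D)$. Alternatively, Lemma~\ref{lem:compound}(ii) with $v=C\circ\sqrt D$ and the Cauchy--Schwarz inequality give
\[
\sum_t\Phi(C\circ\iota_t)\le\Phi(C\circ\sqrt D)\sum_t\Big(\sum_{i\in\Us}\frac{\pi_i\iota_{i,t}}{D_i}\Big)^{1/2}\le\Phi(C\circ\sqrt D)\sqrt T.
\]
The first term of \eqref{eq:split} thus sums to at most $B_0$.

\emph{Step 3: the second term.} Take $\pi$ from Lemma~\ref{lem:compound}(ii) with $v=b$, and write $\|u\|_\pi^2=\sum_i\pi_iu_i^2$. Let $m=\lfloor T/n\rfloor$. Split $u_t=u_t'+u_t''$, where $u'_t$ keeps the entries with $r_i(t)-D_i\le m$. Then
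\[
\sum_t\|u_t'\|_\pi\le\sum_{i\in\Us}\sqrt{\pi_i}\sum_{s=1}^m\frac1{\sqrt s}\le2\sqrt{nm}\le2\sqrt T,
\qquad
\sum_t\|u_t''\|_\pi\le\Big(T\sum_{s=m+1}^T\frac1s\Big)^{1/2}\le\sqrt{\Lambda T}.
\]
The last inequality uses $T/(m+1)\le\min\{n,T\}$. Hence $\sum_t\Phi(b\circ u_t)\le3\Phi(b)\sqrt{\Lambda T}$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:known} and Corollary~\ref{cor:ts}}

Let $\E_t$ denote expectation over the noise of round $t$ alone. The event $\mathcal E_t$ and the intervention $a(t)$ are determined before that noise is drawn. Suppose that $\mathcal E_t$ holds and that $g\in\Cs_t$ is also determined before it is drawn. Lemma~\ref{lem:compound}(i), with $e=e'=\epsilon(t)$, gives
\begin{equation}\label{eq:oneround}
\mu_{a(t)}(g,P)-\mu_{a(t)}\le\E_t\Phi(w_t).
\end{equation}
On $\mathcal E_t$, GCB-UCB has $\mu_{a^*}\le\mu_{a(t)}(\bar f_t,P)$. On the complement, the regret of the round is at most $2C_N$. By Lemma~\ref{lem:conf},
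\[
\E[R(T)]\le4C_N+\E\sum_t\Phi(w_t),
\]
and Lemma~\ref{lem:width} gives the first claim. The statements for standard instances follow from \eqref{eq:dL} and $|\Us|\le2d^{L-1}$.

For GCB-TS, let $g_t$ be the posterior sample. Given the earlier observations, $g_t$ and $f$ have the same law. Consequently $\E\mu_{a^*}=\E\mu_{a(t)}(g_t,P)$ and $\Prob(g_t\notin\Cs_t)=\Prob(f\notin\Cs_t)\le2/T$. Apply \eqref{eq:oneround} when both lie in $\Cs_t$, and bound its left side by $2C_N$ otherwise. This gives ${\rm BR}(T)\le8C_N+\E\sum_t\Phi(w_t)$. \qed

\section{Regret Upper Bound -- Unknown Noise}

\subsection{Proof of Proposition~\ref{prop:product}}

We use the dual form of $W_1$, the supremum of $|\int g\,dQ-\int g\,dQ'|$ over $1$-Lipschitz functions $g$. We first bound the variance of such a function. We then turn the variance bound into a change-of-measure inequality and apply it at every scale.

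\begin{lemma}\label{lem:var}
Let $Q=\bigotimes_{j\le n}Q_j$, let $z\in\R^n$, and suppose that $\sum_j\int|x-z_j|^4\,dQ_j(x)\le M$. Then every $1$-Lipschitz function $g:\R^n\to\R$ has ${\rm Var}_Q(g)\le4\sqrt M$.
\end{lemma}
\begin{proof}
Translate so that $z=0$. Let $\xi\sim Q$, let $m$ be a median of $g(\xi)$, and let $A=\{g\le m\}$. The martingale $\psi_j=\Prob(\xi\in A\mid\xi_1,\dots,\xi_j)/Q(A)$ satisfies
\[
\sum_{j=1}^n\E(\psi_j-\psi_{j-1})^2=\frac1{Q(A)}-1\le1.
\]
Construct vectors $U$ and $V$ one coordinate at a time. Given the earlier coordinates of both, let $U_j$ have law $Q_j$, and let $V_j$ have density
\[
r_j(x)=\psi_j(V_{<j},x)/\psi_{j-1}(V_{<j})
\]
with respect to $Q_j$. Couple the two maximally. Then $U\sim Q$ and $V\sim Q(\cdot\mid A)$.

On the event $U_j\ne V_j$, the two coordinates have conditional sub-probability densities $(1-r_j)_+$ and $(r_j-1)_+$. The conditional expectation of $(U_j-V_j)^2$ is therefore at most $2\int x^2|r_j-1|\,dQ_j$. Since $V_{<j}$ has density $\psi_{j-1}$, the Cauchy--Schwarz inequality gives
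\[
\E\|U-V\|^2\le2\sum_j\E\big[\xi_j^2\,|\psi_j-\psi_{j-1}|\big]\le2\sqrt M.
\]
As $g(V)\le m$, we have $(g(U)-m)_+\le\|U-V\|$, and so $\E(g(\xi)-m)_+^2\le2\sqrt M$. Adding the same bound for $-g$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:change}
Let $Q=\bigotimes_jQ_j$ and $Q'=\bigotimes_jQ_j'$, where $dQ_j'=(1+h_j)\,dQ_j$. For $z\in\R^n$, suppose that
\[
M=\sum_j\int|x-z_j|^4\,d(Q_j+Q_j')(x)\qquad\text{and}\qquad\chi^2=\sum_j\int h_j^2\,dQ_j
\]
are finite. Then $W_1(Q,Q')\le4M^{1/4}(\chi^2)^{1/2}$.
\end{lemma}
\begin{proof}
Let $Q^\tau=\bigotimes_j((1-\tau)Q_j+\tau Q_j')$, and let $g$ be $1$-Lipschitz. The integral $\int g\,dQ^\tau$ is a polynomial in $\tau$. For $0\le\tau<1$,
\[
\frac{d}{d\tau}\int g\,dQ^\tau=\int g(x)\sum_j\frac{h_j(x_j)}{1+\tau h_j(x_j)}\,dQ^\tau(x).
\]
Under $Q^\tau$ the summands are independent and centered. Since $h_j\ge-1$, the variance of their sum is
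\[
\sum_j\int\frac{h_j^2}{1+\tau h_j}\,dQ_j\le\frac{\chi^2}{1-\tau}.
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:var}, the derivative has modulus at most $2M^{1/4}(\chi^2/(1-\tau))^{1/2}$. Integrate over $\tau\in[0,1]$.
\end{proof}

\noindent\textbf{Step 1: partitions.} For $k\ge0$, define a partition $\Ds_k$ of $\R$ as follows. One cell is $\R\setminus[-k,k)$. For each integer $0\le r<k$, the intervals $[r,r+1)$ and $[-r-1,-r)$ are each cut into $2^{k-1-r}$ equal half-open cells. Then $\Ds_0=\{\R\}$, $\Ds_{k+1}$ refines $\Ds_k$, and $|\Ds_k|<2^{k+1}$.

Let $z_k(x)$ be the midpoint of the cell containing $x$, with $z_k=0$ on the unbounded cell. Assumption~\ref{ass:noise} gives $P_j(|x|\ge r)\le2e^{-r^2/2}$. Hence, for an absolute constant $c_0$,
\begin{equation}\label{eq:quant}
\int|x-z_k(x)|^4\,dP_j\le\sum_{r<k}2e^{-r^2/2}16^{r-k}+\int_{|x|\ge k}x^4\,dP_j\le c_016^{-k}.
\end{equation}
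Define the random measures
\[
P_j^k=\sum_{I\in\Ds_k}\hat P_j(I)\,P_j(\cdot\mid I),\qquad P^k=\bigotimes_jP_j^k.
\]
Cells of $P_j$-measure zero almost surely contain no sample and are omitted. Note that $P_j^0=P_j$ and $\E P_j^k=P_j$.

\medskip\noindent\textbf{Step 2: one refinement.} Fix the samples. The vector $\mathbf I=(I_1,\dots,I_n)$ of $\Ds_k$-cells containing the coordinates has the same law under $P^k$ and $P^{k+1}$. Given $\mathbf I$, both measures are products, with factors $P_j(\cdot\mid I_j)$ and $P_j^{k+1}(\cdot\mid I_j)$. The second factor has a bounded density with respect to the first.

Apply Lemma~\ref{lem:change} to these conditional measures, with centers given by $z_k$, and call its two quantities $M(\mathbf I)$ and $\chi^2(\mathbf I)$. Average over $\mathbf I$ and over the samples. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\E W_1(P^k,P^{k+1})\le4\big(\E M(\mathbf I)\big)^{1/4}\big(\E\chi^2(\mathbf I)\big)^{1/2}.
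\end{equation}
Since $\E P_j^k=\E P_j^{k+1}=P_j$, \eqref{eq:quant} gives $\E M(\mathbf I)\le2c_0n16^{-k}$. Moreover,
\[
\E\chi^2(\mathbf I)=\sum_j\sum_{I\in\Ds_k}\E\Bigg[\hat P_j(I)\sum_{J\in\Ds_{k+1},\,J\subseteq I}\frac{\big(\hat P_j(J\mid I)-P_j(J\mid I)\big)^2}{P_j(J\mid I)}\Bigg],
\]
where cells $I$ without samples contribute zero. Given that $\nu\ge1$ samples fall in $I$, each fraction has expectation at most $1/\nu$, while $\hat P_j(I)=\nu/t$. Therefore $\E\chi^2(\mathbf I)\le n|\Ds_{k+1}|/t\le2^{k+2}n/t$. Substituting in \eqref{eq:holder},
\[
\E W_1(P^k,P^{k+1})\le8(2c_0)^{1/4}\,2^{-k/2}\,n^{3/4}t^{-1/2}.
\]

\noindent\textbf{Step 3: summation.} The measures $P^k$ and $\bigotimes_j\hat P_j$ have the same image under the coordinatewise map $z_k$. By \eqref{eq:quant} and Jensen's inequality, each is within expected $W_1$-distance $c_0^{1/4}2^{-k}\sqrt n$ of this image. Their expected distance thus tends to zero as $k\to\infty$. Summing the bound of Step~2 over $k\ge0$ proves the proposition. \qed

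\subsection{Proof of Theorem~\ref{thm:unknown}}

Let $W_\Phi(Q,Q')$ be the supremum of $|\int h\,dQ-\int h\,dQ'|$ over functions satisfying $|h(e)-h(e')|\le\Phi(|e-e'|)$. By Lemma~\ref{lem:compound}(i),
\begin{equation}\label{eq:uniform}
|\mu_a(g,Q)-\mu_a(g,Q')|\le W_\Phi(Q,Q')\qquad\text{for all }a\in\A,\ g\in\F.
\end{equation}
Let $\hat P_{i,t}$ be the empirical distribution of the true noise values $\epsilon_i(1),\dots,\epsilon_i(t)$, and let $\hat P^{(t)}=\bigotimes_i\hat P_{i,t}$. This measure is used only in the analysis.

\begin{lemma}\label{lem:noise}
$\E W_\Phi(\hat P^{(t)},P)\le c\,\Gamma\min\{N,t\}^{1/4}/\sqrt t$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:compound}(ii) with $v=\one$ gives $\Phi(u)\le\Gamma(\sum_i\pi_iu_i^2)^{1/2}$. Coupling each coordinate optimally, and independently of the others, yields
\begin{equation}\label{eq:W2}
\E W_\Phi(\hat P^{(t)},P)\le\Gamma\max_i\big(\E W_2^2(\hat P_{i,t},P_i)\big)^{1/2}.
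\end{equation}
By Theorem~1 of \citet{fournier2015}, a law on $\R$ with sixth moment $M_6$ and its empirical distribution on $t$ samples satisfy $\E W_2^2\le cM_6^{1/3}t^{-1/2}$. So \eqref{eq:W2} is at most $c\,\Gamma t^{-1/4}$, which is one of the two claimed bounds.

For the other, let $S_0=\{i:\pi_i\le1/N\}$ and $S_r=\{i:2^{r-1}/N<\pi_i\le2^r/N\}$ for $r\ge1$. Then $|S_r|\le2^{1-r}N$. Each test function $h$ is $\Gamma\sqrt{2^r/N}$-Lipschitz in the coordinates of $S_r$ when the other coordinates are fixed. Replace the marginals one group at a time and apply Proposition~\ref{prop:product}:
\[
\E W_\Phi(\hat P^{(t)},P)\le\sum_{r\ge0}\Gamma\sqrt{\frac{2^r}N}\cdot\frac{c\,(2^{1-r}N)^{3/4}}{\sqrt t}\le\frac{c\,\Gamma N^{1/4}}{\sqrt t}.\qedhere
\]
\end{proof}

Next we compare the residuals with the true noise. Fix $t\ge2$ and a history in $\mathcal E_t$. Draw independent uniform indices $s_i\in[t-1]$. Pair the residual of node $i$ in round $s_i$ with $\epsilon_i(s_i)$. This couples $\tilde P_t$ with $\hat P^{(t-1)}$, and the $i$th coordinates differ by $U_i=|\tilde f_{i,t}-f_i|(Z_i(s_i))$.

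For $i\notin\Us$ we have $U_i=0$. For $i\in\Us$, the mean of $U_i^2$ over $s_i$ is at most $\beta_i/(t-1)\le b_i^2/(t-1)$. Lemma~\ref{lem:compound}(ii) with $v=b$ and Jensen's inequality now give
\begin{equation}\label{eq:resid}
W_\Phi(\tilde P_t,\hat P^{(t-1)})\le\Phi(b)/\sqrt{t-1}\qquad\text{on }\mathcal E_t.
\end{equation}
Let $\eta_t=W_\Phi(\tilde P_t,P)$. On $\mathcal E_t$, \eqref{eq:uniform} and the choice of $(a(t),\bar f_t)$ imply
\[
\mu_{a^*}\le\mu_{a^*}(f,\tilde P_t)+\eta_t\le\mu_{a(t)}(\bar f_t,\tilde P_t)+\eta_t\le\mu_{a(t)}(\bar f_t,P)+2\eta_t.
\]
The first round costs at most $2C_N$, and the events $\mathcal E_t^{\rm c}$ cost at most $4C_N$ in total. By \eqref{eq:oneround} and \eqref{eq:resid},
\begin{equation}\label{eq:final}
\E[R(T)]\le6C_N+\E\sum_{t=1}^T\Phi(w_t)+2\sum_{t=1}^{T-1}\Big(\frac{\Phi(b)}{\sqrt t}+\E W_\Phi(\hat P^{(t)},P)\Big).
\end{equation}
Lemmas~\ref{lem:width} and~\ref{lem:noise} give the stated bound. Finally, \eqref{eq:price} follows from \eqref{eq:dL} and $N\le2d^L$. \qed

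\section{Regret Upper Bounds for Special SCMs}

The following bound is due to \citet{russo2013}. We include the short proof of the form we need.

\begin{lemma}\label{lem:linear}
Let $\varphi$ take values in $\R^q$ with $\|\varphi\|\le R$. Suppose that every difference of two members of $\F_i$ has the form $\langle v,\varphi(\cdot)\rangle$ with $\|v\|\le S$. Then $\dim(\F_i,\alpha)\le c\,q\log(2+SR/\alpha)$.
\end{lemma}
\begin{proof}
Let $z_1,\dots,z_n$ be an independent sequence at scale $\alpha'\ge\alpha$. Put $\varphi_s=\varphi(z_s)$, $\lambda=(\alpha'/S)^2$ and $V_s=\lambda I+\sum_{r<s}\varphi_r\varphi_r^\top$. The vector $v$ that witnesses the independence of $z_s$ has $v^\top V_sv\le2\alpha'^2$ and $\langle v,\varphi_s\rangle^2>\alpha'^2$. Hence $\varphi_s^\top V_s^{-1}\varphi_s\ge1/2$. The determinant lemma and the AM--GM inequality give
\[
(3/2)^n\le\det(V_{n+1}/\lambda)\le\big(1+nR^2/(q\lambda)\big)^q.
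\]
So $x=n/q$ satisfies $(3/2)^x\le(1+x)(1+(SR/\alpha)^2)$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
We have $\langle\theta,\Pi z\rangle^p=\langle\theta^{\otimes p},(\Pi z)^{\otimes p}\rangle$, so Lemma~\ref{lem:linear} gives $D_i=\tilde\Oh((d+1)^p)$. The map from $\theta$ to the mechanism is $pS^{p-1}R^p$-Lipschitz into the supremum norm. A net of the parameter ball thus gives $\log\cn(\F_i)=\tilde\Oh(d)$. Substitute both bounds in \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:logconcave}]
A log-concave law on $\R$ with variance $\sigma^2$ and its empirical distribution on $t$ samples satisfy $\E W_2^2\le c\,\sigma^2\log(1+t)/t$ \citep[Section~6]{bobkov2019}. Here $\sigma^2\le1$. Insert this in \eqref{eq:W2}, and then in \eqref{eq:final}.
\end{proof}

\section{Regret Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:lowerknown} (Known Noise)}

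At node $i$ we place $m_i$ parallel bandit problems with $k_i$ arms each, of which only the sum is observed. This construction is standard in combinatorial bandits \citep{audibert2014}. The weights of Lemma~\ref{lem:compound}(iii) carry all of these problems to the reward node at once.

\medskip\noindent\textbf{Step 1: the instances.} Apply Lemma~\ref{lem:compound}(iii) with $v=m\circ\sqrt k$ to obtain $\omega$ and $s$. Let $\A_i=[k_i]^{m_i}$, identified with a finite subset of $\R$. Put $\Delta_i=\frac1{12}\sqrt{k_i/T}$ and $B_i=2\Phi_i(\one)-2$. The class $\F_i$ consists of the functions
\[
f_i(x;a_i)=\clip_{B_i}\Big(\sum_{j\in\Pa(i)}\omega_{ij}x_j\Big)+\Delta_i\sum_{l=1}^{m_i}\ind\{a_{i,l}=\theta_{i,l}\},\qquad\theta_i\in[k_i]^{m_i}.
\]
Every noise term has density $p(x)=\cos^2(\pi x/2)$ on $[-1,1]$. It is symmetric and bounded by one, so Assumption~\ref{ass:noise} holds. Each mechanism is $K_i$-Lipschitz. Since $m_i\Delta_i\le1$, it is bounded by $2\Phi_i(\one)$.

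By induction, $|X_i|\le2\Phi_i(\one)$ and the clipping is never active. Indeed, the bound at the parents gives
\[
\Big|\sum_j\omega_{ij}X_j\Big|\le2K_i\Big(\sum_{j\in\Pa(i)}\Phi_j(\one)^2\Big)^{1/2}=B_i.
\]
It follows that
\begin{equation}\label{eq:gap}
\mu_{a^*}-\mu_a=\sum_is_i\Delta_i\sum_{l=1}^{m_i}\ind\{a_{i,l}\ne\theta_{i,l}\}.
\end{equation}

\noindent\textbf{Step 2: complexity.} Clearly $|\F_i|=k_i^{m_i}$. Let $m_i\ge1$, and let $\varphi(a_i)\in\{0,1\}^{m_ik_i}$ be the one-hot encoding of $a_i$, so that $\|\varphi\|=\sqrt{m_i}$. A difference of two mechanisms equals $\langle v,\varphi(a_i)\rangle$ with $\|v\|\le\Delta_i\sqrt{2m_i}$. Its values lie in $\Delta_i\mathbb Z$. Independence at any positive scale below $\Delta_i/2$ is therefore equivalent to independence at scale $\Delta_i/2$. Lemma~\ref{lem:linear} at that scale gives $\dim(\F_i,\alpha)\le c\,m_ik_i\log(2+m_i)$ for all $\alpha>0$.

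\medskip\noindent\textbf{Step 3: one coordinate.} Fix an algorithm, a pair $(i,l)$, and all coordinates of $\theta$ other than $\theta_{i,l}$. Write $k=k_i$ and $\Delta=\Delta_i$. Let $\Prob_j$ be the law of the interaction when $\theta_{i,l}=j$. Let $\Prob_0$ be its law when the term $(i,l)$ is deleted from $f_i$. Let $T_j$ count the rounds with $a_{i,l}(t)=j$, and put $n_0=\lfloor3T/(2k)\rfloor$.

To compare $\Prob_0$ with $\Prob_j$, draw independent variables $\zeta_1,\zeta_2,\dots$ in advance. Their density is $p$ under $\Prob_0$ and $p(\cdot-\Delta)$ under $\Prob_j$. In the $r$th round with $a_{i,l}(t)=j$, use $\zeta_r$ as the sum of the term $(i,l)$ and the noise of node $i$. All remaining randomness has the same law in the two models. The event $\{T_j>n_0\}$ depends on the sequence only through $\zeta_1,\dots,\zeta_{n_0}$.

Total variation is at most the $L^2$ distance between the square roots of the densities, and the square of this distance is subadditive over products. The function $\sqrt p$ is absolutely continuous with $\|(\sqrt p)'\|_{L^2}=\pi/2$. Hence
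\[
\Prob_j(T_j>n_0)-\Prob_0(T_j>n_0)\le\sqrt{n_0}\,\big\|\sqrt p-\sqrt{p(\cdot-\Delta)}\big\|_{L^2}\le\frac\pi2\sqrt{n_0}\,\Delta\le\frac16.
\]
Since $\sum_jT_j=T$, at most $2k/3$ indices have $T_j>n_0$. Thus $k^{-1}\sum_j\Prob_j(T_j>n_0)\le5/6$. As $n_0\le3T/4$,
\[
\frac1k\sum_{j=1}^k\E_j[T-T_j]\ge\frac16\cdot\frac T4=\frac T{24}.
\]

\noindent\textbf{Step 4: summation.} Average over the other coordinates of $\theta$ and use \eqref{eq:gap}:
\[
{\rm BR}(T)\ge\sum_is_im_i\Delta_i\frac T{24}=\frac{\sqrt T}{288}\sum_is_im_i\sqrt{k_i}=\frac{\sqrt T}{288}\,\Phi\big(m\circ\sqrt k\big).
\]
This proves the theorem. \qed

\begin{remark}\label{rem:cover}
For $i\in\Us$ one always has $\log\cn(\F_i)\le D_i\log(1+2C_iT\sqrt{D_i})$. To see this, partition $[-C_i,C_i]$ into at most $1+2C_iT\sqrt{D_i}$ intervals of length at most $1/(T\sqrt{D_i})$. Start from $\F_i$. Whenever two members of the current subclass differ by more than $1/T$ at some input, split the subclass according to the interval that contains the value at that input. A branch with $D_i+1$ splits would give a $1/T$-independent sequence of length $D_i+1$. So the tree has depth at most $D_i$, and one member from each leaf forms a $1/T$-net.
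\end{remark}

\subsection{Proof of Theorem~\ref{thm:lowerunknown} (Unknown Noise)}

The roots will carry $n$ bits, each with a small unknown bias that an intervention can reverse. The reward will be a function of their sum that is Lipschitz for the metric $\sqrt{|s-s'|}$. The difficulty is to transmit partial sums through the graph without losing this metric. We do so by encoding each sum in several nodes.

The theorem of \citet{assouad1983} states that if $(E,\varrho)$ is a doubling metric space and $0<\gamma<1$, then $(E,\varrho^\gamma)$ has a bi-Lipschitz embedding into a finite-dimensional Euclidean space. Apply it to $\R$ with $\gamma=1/2$ and rescale. We obtain absolute constants $d_0\ge2$ and $\kappa\in(0,1]$ and a map $\phi:\R\to\R^{d_0}$ such that
\begin{equation}\label{eq:assouad}
\kappa\sqrt{|s-s'|}\le\|\phi(s)-\phi(s')\|\le\sqrt{|s-s'|}\qquad\text{for all }s,s'\in\R.
\end{equation}

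\noindent\textbf{Step 1: parameters.} Let $M=\min\{(N_0-1)/L,\ T,\ d^L\}$, so that $M\ge d$. If $L=1$, put $q=1$. Otherwise put
\[
q=\min\big\{\lfloor d/d_0\rfloor,\ \lfloor(M/d)^{1/(L-1)}\rfloor\big\}.
\]
Let $r=\lfloor d/(d_0q)\rfloor$ and $n=dq^{L-1}$. Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$ and $M\le d^L$, we get
\begin{equation}\label{eq:params}
q,r\ge1,\qquad \frac d{2d_0}\le qr\le\frac d{d_0},\qquad(2d_0)^{1-L}M\le n\le M.
\end{equation}

\noindent\textbf{Step 2: the roots.} There are $n$ roots, with $X_j=3a_j+\epsilon_j$ and $a_j\in\{0,1\}$. Let $\delta=1/(8\sqrt T)$. The noise law is indexed by $\theta\in\{0,1\}^n$. The variable $\epsilon_j$ is symmetric on $\{-1,0,1\}$ with
\[
\Prob(|\epsilon_j|=1)=\tfrac12+(-1)^{\theta_j}\delta.
\]
All other nodes have zero noise and a single intervention. Assumption~\ref{ass:noise} holds.

Define $y(x)=|x|$ on $\{-1,0,1\}$ and $y(x)=1-|x-3|$ on $\{2,3,4\}$. The bits $y(X_j)$ are independent. The mean of $y(X_j)$ is $\frac12+\delta$ if $a_j=\theta_j$, and $\frac12-\delta$ otherwise.

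\medskip\noindent\textbf{Step 3: the graph.} Take an auxiliary tree whose leaves, at level $0$, are the $n$ roots. Each vertex at level $1$ has $d$ children, each vertex at levels $2,\dots,L$ has $q$ children, and level $L$ has one vertex. For a vertex $v$, let $S_v$ be the sum of the bits $y(X_j)$ below it. Let $S$ be the total sum. Define
\[
\rho_1=K^{(1)},\qquad\rho_\ell=\kappa\sqrt r\,K^{(\ell)}\rho_{\ell-1},\qquad G(s)=\frac{\clip_{2\sqrt n}(s-n/2)}{2n^{1/4}}.
\]
The function $G$ is nondecreasing, and
\begin{equation}\label{eq:G}
|G(s)-G(s')|\le\frac{\min\{|s-s'|,4\sqrt n\}}{2n^{1/4}}\le\sqrt{|s-s'|}.
\end{equation}

In the causal graph, a vertex $v$ at level $1\le\ell<L$ is represented by $rd_0$ nodes. Together they are to hold $r$ copies of the vector $\rho_\ell\phi(S_v)$. The top vertex is represented by the reward node, which is to hold $\rho_LG(S)$. The parents of each node representing $v$ are all the nodes representing the children of $v$.

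The in-degree is $d$ at level $1$ and $qrd_0\le d$ at higher levels. The depth is $L$. A level $1\le\ell<L$ has $q^{L-\ell}rd_0\le n$ nodes, so the graph has at most $nL+1\le N_0$ nodes.

\medskip\noindent\textbf{Step 4: the mechanisms.} We check that the prescribed values are produced by admissible mechanisms. Take two root configurations in $\{-1,\dots,4\}^n$, with sums $S_v$ and $S_v'$. Consider a node representing a vertex $v$ at level $\ell$, and let $x$ and $x'$ be the prescribed values of its parents.

If $\ell=1$, these values are integers, so $\|x-x'\|^2$ is at least the number of coordinates in which they differ. This number is at least $|S_v-S_v'|$. If $\ell\ge2$, then \eqref{eq:assouad} gives
\[
\|x-x'\|^2\ge r\kappa^2\rho_{\ell-1}^2\sum_{u\text{ child of }v}|S_u-S_u'|\ge r\kappa^2\rho_{\ell-1}^2|S_v-S_v'|.
\]
In both cases,
\[
K^{(\ell)}\|x-x'\|\ge\rho_\ell\sqrt{|S_v-S_v'|}.
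\]
By \eqref{eq:assouad} or \eqref{eq:G}, the two prescribed values of the node differ by at most the right side. The node is therefore a well-defined $K^{(\ell)}$-Lipschitz function $h$ of its parents on a finite set $E$. Extend it by $x\mapsto\min_{x'\in E}\{h(x')+K^{(\ell)}\|x-x'\|\}$, and clip at $\max_E|h|$. The resulting mechanisms are bounded, have the required Lipschitz constants, and do not depend on $\theta$.

\medskip\noindent\textbf{Step 5: the cost of a wrong coordinate.} Suppose that $a_j\ne\theta_j$, and let $S_{-j}$ be the sum of the other bits. Changing $a_j$ to $\theta_j$ increases the expected reward by
\[
2\delta\rho_L\,\E[G(S_{-j}+1)-G(S_{-j})].
\]
Whatever the other coordinates of $a$ are, $n\le T$ implies
\[
\E\Big(S_{-j}-\frac{n-1}2\Big)^2\le\frac n4+n^2\delta^2\le\frac n2.
\]
So $|S_{-j}-(n-1)/2|\le\sqrt n$ with probability at least $1/2$. On this event neither argument of $G$ is clipped, and the increment equals $1/(2n^{1/4})$. Elsewhere the increment is nonnegative. Correcting the coordinates one at a time gives
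\begin{equation}\label{eq:gap2}
\mu_{a^*}-\mu_a\ge\frac{\delta\rho_L}{2n^{1/4}}\sum_{j=1}^n\ind\{a_j\ne\theta_j\}.
\end{equation}

\noindent\textbf{Step 6: information.} Let $\theta$ be uniform on $\{0,1\}^n$. The intervention $a(t)$ is a function of the earlier noise vectors and of the algorithm's own randomness, and this function does not depend on $\theta$. Flipping $\theta_j$ changes the law of these arguments by a Kullback--Leibler divergence of at most
\[
T\,\frac{(2\delta)^2}{1/4-\delta^2}\le18T\delta^2=\frac9{32}.
\]
By Pinsker's inequality, the total variation distance is at most $3/8$. Therefore $\Prob(a_j(t)\ne\theta_j)\ge\frac12(1-\frac38)\ge\frac14$ for all $j$ and $t$. By \eqref{eq:gap2}, some $\theta$ has
\[
\E[R(T)]\ge\frac{\delta\rho_L}{2n^{1/4}}\cdot\frac{nT}4=\frac{\rho_L\,n^{3/4}\sqrt T}{64}.
\]
Finally, \eqref{eq:params} gives
\[
\rho_Ln^{3/4}=K^{(1)}K\kappa^{L-1}\big(d(qr)^{L-1}\big)^{1/2}n^{1/4}\ge\big(\kappa(2d_0)^{-3/4}\big)^{L-1}K^{(1)}Kd^{L/2}M^{1/4}.
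\]
Since $M\ge\min\{N_0,T,d^L\}/(2L)$ and $2L\le2^L$, the theorem holds with $c=\kappa(2d_0)^{-3/4}/128$. \qed

\end{document}
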